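\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{exm}{Example}

\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\DLP}{\mathrm{DLP}}
\newcommand{\NLP}{\mathrm{NLP}}
\newcommand{\COMP}{\mathrm{COMP}}
\newcommand{\Th}{\mathrm{Th}}
\newcommand{\Ins}{\textsc{Ins}}
\newcommand{\Reach}{\textsc{Reach}}
\newcommand{\Sat}{\textsc{sat}}
\newcommand{\Out}{\textsc{out}}
\newcommand{\Holds}{\textsc{holds}}
\newcommand{\Bit}{\textsc{bit}}
\newcommand{\get}{\mathrm{get}}
\newcommand{\set}{\mathrm{set}}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\code}[1]{\ulcorner #1\urcorner}

\begin{document}

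\title{Translatability of Logic Programs into Classical Logic\\ over Infinite Background Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Under the general stable model semantics, normal programs can be translated into first-order sentences with auxiliary symbols over finite structures, but not over the class of all infinite structures. A program is usually meant for a particular background, however, such as a term algebra or a field. This paper determines the infinite backgrounds, of finite vocabulary, over which a translation exists. One polynomial-time translation of disjunctive programs is shown to be correct on every infinite structure that is not recursively saturated. For countably infinite backgrounds this is best possible: over a recursively saturated one, even reachability has no translation. For all infinite cardinalities we give an exact criterion and a dichotomy. Over any one infinite background, either every program has a translation, or auxiliary symbols never help to define the stable models of a program. Whether all programs have translations over the Boolean algebra $\mathcal{P}(\mathbb{N})/\mathrm{fin}$ is shown to be independent of ZFC. Finally, under a nonuniform exponential-time hypothesis, the translations for finite and for infinite backgrounds cannot always be merged.
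\end{quote}
\end{abstract}

\section{Introduction}

Answer set programming describes the solutions of a problem as the stable models~\cite{GL88} of a logic program. The general stable model semantics~\cite{FLL11} frees this notion from Herbrand structures, so that variables may range over numbers, strings or the elements of any other structure. A standard way to compute with programs is to compile them into classical logic. Clark's completion~\cite{Clark78}, level rankings~\cite{Niem08} and ordered completion~\cite{ALZZ12} all do this, and answer set programming modulo theories~\cite{BL13} relies on the same idea.

With SMT solvers in view, Zhang and Zhang~\cite{ZZ14} compared three formalisms: disjunctive programs, normal programs and first-order sentences, each with auxiliary symbols. Over finite structures the last two have the same expressiveness, and the first joins them if and only if $\mathrm{NP}=\mathrm{coNP}$. Over infinite structures the first two have the same expressiveness and the third is weaker, since it cannot define reachability.

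This last separation is proved by compactness. It produces some structure on which a proposed translation fails, and says nothing about the structure for which the program was written. Over infinite Herbrand universes, for example, the three formalisms define the same queries~\cite{Schl95,EG97}. Zhang and Zhang note that the recursion-theoretic proofs of this fact do not appear to extend to other infinite structures.

The goal of this paper is to find exactly where the three formalisms agree. We fix a \emph{background} structure of finite vocabulary, or a class of them, and let all other symbols of a program vary freely. We then ask whether the stable models of every program are the reducts of the models of a first-order sentence. The answer cannot be read off the first-order theory of the background. It is positive for the field of algebraic numbers and negative for the complex field. It is negative for $(\mathbb{Q},<)$ and positive for $(\mathbb{R},<)$.

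There are four main results. First, we construct a single translation of disjunctive programs that is correct on every infinite structure that is not recursively saturated (Theorem~\ref{thm:tran}). A class of countably infinite backgrounds allows translations of all programs if and only if it has no recursively saturated member (Theorem~\ref{thm:countable}). Thus, if any method of translation works over such a class, ours does. Second, we give an exact criterion for arbitrary classes of infinite backgrounds (Theorem~\ref{thm:criterion}). When it fails for a background, the stable models of a program are definable with auxiliary symbols only if they are definable without them (Theorem~\ref{thm:dichotomy}). Third, ZFC does not decide whether the criterion holds for $\mathcal{P}(\mathbb{N})/\mathrm{fin}$ (Theorem~\ref{thm:indep}). Fourth, assuming an exponential lower bound on nondeterministic circuits for unsatisfiability, we find a countable background such that normal programs can be translated over it, and over the finite backgrounds, but not over both at once (Theorem~\ref{thm:merge}).

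\section{Preliminaries}

We work in ZFC. Vocabularies are finite, except in the proof of Theorem~\ref{thm:merge}. The domain of a structure $\A$ is $A$, and $\Th(\A)$ is its first-order theory. The class $\Sigma^1_1$ consists of the sentences $\exists\tau\varphi$, where $\varphi$ is first-order and $\tau$ is a finite set of predicates and functions, called \emph{auxiliary symbols}. The classes $\Pi^1_1$ and $\Sigma^1_2$ are defined as usual.

\subsection{Logic Programs and Stable Models}

A \emph{disjunctive program} $\Pi$ is a finite set of rules
\[
\zeta_1\wedge\cdots\wedge\zeta_m\rightarrow\zeta_{m+1}\vee\cdots\vee\zeta_n .
\]
The body consists of literals, and the head consists of atoms other than equations. An empty head is written $\bot$. The program is \emph{normal} if no head has more than one atom. We write $\upsilon(\Pi)$ for its vocabulary and $\widehat{\Pi}$ for the conjunction of the universal closures of its rules. Predicates that occur in heads are \emph{intensional}. The unnegated intensional atoms of a body form its \emph{positive part}, and the remaining literals form its \emph{side condition}.

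Let $\A$ interpret at least $\upsilon(\Pi)$, and let $\Ins(\A)$ be the set of intensional ground atoms $P(\bar a)$ true in $\A$. Take every rule under every assignment that satisfies its side condition, delete the side condition and evaluate all terms. The resulting propositional program is denoted by $\Pi^{\A}$. The \emph{stable models} of $\Pi$ are the models of the second-order sentence $\SM(\Pi)$ of~\cite{FLL11}. We need only the following description of them.

\begin{prop}[\cite{ZZ13}, Proposition 4]\label{prop:reduct}
$\A$ is a stable model of $\Pi$ iff $\Ins(\A)$ is a minimal model of $\Pi^{\A}$.
\end{prop}

Let $\DLP$ be the class of sentences $\exists\tau\SM(\Pi)$, where $\tau$ is a finite set of predicates and functions, and let $\NLP$ be its restriction to normal programs. (These are $\DLP^{\textsc{f}}$ and $\NLP^{\textsc{f}}$ in~\cite{ZZ14}.) Every $\Sigma^1_1$ sentence is equivalent to one in $\NLP$: introduce Skolem functions and write each clause as a rule with empty head. The $\NLP$ sentence
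\[
\Reach\;=\;\exists P\,\SM\bigl(\{P(s),\ \ P(x)\wedge E(x,y)\rightarrow P(y),\ \ \neg P(t)\rightarrow\bot\}\bigr)
\]
says that a finite $E$-path leads from $s$ to $t$.

\subsection{Backgrounds}

Fix a vocabulary $\sigma$, and call its structures \emph{backgrounds}. Auxiliary symbols, and the symbols of $\Reach$, are always taken outside $\sigma$. A structure is \emph{over} a class $\C$ of backgrounds if it is an expansion of a member of $\C$. Two sentences are \emph{equivalent over} $\C$ if they agree on all structures over $\C$ that interpret their free symbols. So only $\sigma$ is held fixed, and the other input and output symbols of a program take all possible values.

A sentence $\Phi$ is \emph{definable in} a class $\Lambda$ of sentences over $\C$ if it is equivalent over $\C$ to a member of $\Lambda$ whose free symbols are in $\sigma$ or free in $\Phi$. We write $\Lambda'\le_{\C}\Lambda$ if this holds for all $\Phi\in\Lambda'$. We say that $\C$ \emph{admits completion} if $\DLP\le_{\C}\Sigma^1_1$. The three classes $\DLP$, $\NLP$ and $\Sigma^1_1$ then have the same expressiveness over $\C$. A single background $\M$ is identified with the class $\{\M\}$.

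\subsection{Recursive Saturation}

A \emph{computable type} of $\A$ is a set $\{\delta_i(y,\bar a)\mid i\ge0\}$, where $\bar a$ is a finite tuple from $A$, the sequence $\delta_0,\delta_1,\dots$ of first-order formulas is computable, and every finite subset is satisfied by some element. The structure is \emph{recursively saturated} if each of its computable types is satisfied by a single element. Reducts of recursively saturated structures are recursively saturated.

Call a background $\M$ \emph{expandable} if every computably enumerable set of sentences, in a finite vocabulary containing $\sigma$, that is consistent with $\Th(\M)$ holds in some expansion of $\M$. We use the following form of the resplendence theorem.

\begin{prop}[\cite{BS76,Ress77}; see {\cite[Chapter 15]{Kaye91}}]\label{prop:resplendent}
Every countable recursively saturated structure is expandable.
\end{prop}

\section{Infinite Structures}

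This section treats infinite structures of every cardinality. We begin with the translation. Stability says that every true atom has a finite justification, and first-order logic cannot say ``finite''. Our sentence therefore guesses a number system and demands a justification whose size is one of its numbers. It also guesses a truth predicate for the given structure and ties it to the number system. If an infinite number is ever guessed, the truth predicate forces the structure to be recursively saturated.

Let $\Pi$ be a disjunctive program and $\upsilon\supseteq\upsilon(\Pi)$ a vocabulary. The construction has four steps.

\smallskip
1. \emph{Justifications.} Let $P$ be intensional and $n\ge0$. Take $n$ copies of every rule, with pairwise disjoint variables, and let $\bar y$ list these variables. Let $O$ be the set of occurrences of atoms in the heads and positive parts of the copies. For atoms $\alpha,\alpha'$ with the same predicate, let $\alpha\approx\alpha'$ say that corresponding arguments are equal; for different predicates let it be $\bot$. For $K\subseteq O$, let $\mu_K(\bar x,\bar y)$ be the conjunction of
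\begin{itemize}
\item $\alpha\wedge\neg(\alpha\approx P(\bar x))$, for all $\alpha\in K$;
\item $\neg(\alpha\approx\alpha')$, for all $\alpha\in K$ and $\alpha'\in O\setminus K$;
\item the negated side condition of each copy that has its whole positive part in $K$ and no head occurrence in $K$.
\end{itemize}
Define
\[
\delta^P_n(\bar x)\;=\;\exists\bar y\bigwedge_{K\subseteq O}\neg\mu_K(\bar x,\bar y).
\]
Informally, $n$ instances of each rule suffice to show that $P(\bar x)$ cannot be dropped.

\smallskip
2. \emph{Codes.} Take a new constant $0$ and a new binary function $\langle\cdot,\cdot\rangle$. Their ground terms are called \emph{codes}. Longer tuples are nested to the right. The \emph{numerals} are $\num{0}=0$ and $\num{n+1}=\langle0,\num{n}\rangle$.

Let $R_0,\dots,R_r$ list equality, the predicates of $\upsilon$ and the graphs of the functions of $\upsilon$. Every $\upsilon$-formula can effectively be rewritten so that it uses only these relations, variables $v_0,v_1,\dots$, and $\neg,\wedge,\exists$. We do this tacitly, and put
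\begin{align*}
\code{\neg\delta}&=\langle\num0,\code{\delta}\rangle, &
\code{\delta\wedge\delta'}&=\langle\num1,\code{\delta},\code{\delta'}\rangle,\\
\code{\exists v_i\delta}&=\langle\num2,\num i,\code{\delta}\rangle, &
\code{R_l(v_{i_1},\dots,v_{i_k})}&=\langle\num{l+3},\num{i_1},\dots,\num{i_k},0\rangle .
\end{align*}

Turing machines are also represented by codes, as lists of bits. Every computably enumerable relation on codes is defined by the least Herbrand model of a finite set of definite Horn clauses with no further function symbols~\cite{AN78}. Fix such a set $U$, with new predicates, in which $\Out$ defines the triples $(d,\num i,e)$ such that machine $d$ on input $i$ outputs the code $e$. We may assume that every variable of a clause is guarded in its body by a predicate that $U$ defines to be the set of all codes.

\smallskip
3. \emph{Truth.} Take further new symbols $N,\prec,\get,\set,\Sat$, and write
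\[
\Holds(d,i,s)\;=\;\exists e\,(\Out(d,i,e)\wedge\Sat(e,s)).
\]
Let $\Omega_\upsilon$ be the conjunction of the universal closures of the following.
\begin{enumerate}
\item[(A1)] $\prec$ is a strict linear order on $N$ with least element $0$. For each $x\in N$, the element $\langle0,x\rangle$ is in $N$ and is the immediate successor of $x$.
\item[(A2)] $\get(\set(s,i,a),i)=a$, and $j\ne i\rightarrow\get(\set(s,i,a),j)=\get(s,j)$.
\item[(A3)] The four truth conditions below, the last one for each $l\le r$:
\begin{align*}
\Sat(\langle\num0,e\rangle,s)&\leftrightarrow\neg\Sat(e,s),\\
\Sat(\langle\num1,e,e'\rangle,s)&\leftrightarrow\Sat(e,s)\wedge\Sat(e',s),\\
\Sat(\langle\num2,i,e\rangle,s)&\leftrightarrow\exists a\,\Sat(e,\set(s,i,a)),\\
\Sat(\langle\num{l+3},i_1,\dots,i_k,0\rangle,s)&\leftrightarrow R_l(\get(s,i_1),\dots,\get(s,i_k)).
\end{align*}
\item[(A4)] The clauses of $U$, and $\Out(d,i,e)\wedge\Out(d,i,e')\rightarrow e=e'$.
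\item[(A5)] The following set either equals $N$ or has a greatest element:
\[
S_{d,s}=\{j\in N\mid\exists a\,\forall i\in N\,(i\prec j\rightarrow\Holds(d,i,\set(s,0,a)))\}.
\]
\end{enumerate}
An element $s$ represents the assignment $v_j\mapsto\get(s,\num j)$. For $\bar x=x_1\cdots x_k$, let $[\bar x]$ be the term $\set(\cdots\set(0,\num1,x_1)\cdots,\num k,x_k)$, which assigns $x_j$ to $v_j$. A model of $\Omega_\upsilon$ is \emph{standard} if every element of $N$ is the value of a numeral.

\smallskip
4. \emph{Completion.} For each intensional $P$ of arity $k$, let $d_P$ be a machine that computes $n\mapsto\code{\delta^P_n(v_1,\dots,v_k)}$. It is obtained by writing $\Pi$, $\upsilon$ and $P$ into one fixed machine. Define
\[
\COMP_\upsilon(\Pi)\;=\;\Omega_\upsilon\wedge\widehat\Pi\wedge\bigwedge_P\forall\bar x\,\bigl(P(\bar x)\rightarrow\exists i\,(N(i)\wedge\Holds(d_P,i,[\bar x]))\bigr),
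\]
and let $\pi$ be the set of its symbols outside $\upsilon$. The formulas $\delta^P_n$ do not occur in this sentence, and it can be written down in time polynomial in $\Pi$ and $\upsilon$, with arities given in unary.

\begin{thm}\label{thm:tran}
Let $\Pi$ be a disjunctive program, $\upsilon\supseteq\upsilon(\Pi)$, and $\A$ an infinite $\upsilon$-structure.
\begin{enumerate}
\item If $\A$ is a stable model of $\Pi$, then $\A\models\exists\pi\,\COMP_\upsilon(\Pi)$.
\item If $\A\models\exists\pi\,\COMP_\upsilon(\Pi)$, then $\A$ is a stable model of $\Pi$ or is recursively saturated.
\end{enumerate}
\end{thm}

The proof rests on two lemmas, one for the justifications and one for $\Omega_\upsilon$.

\begin{lem}\label{lem:just}
Each $\delta^P_n$ implies $\delta^P_{n+1}$. A structure $\A$ is a stable model of $\Pi$ iff $\A\models\widehat\Pi$ and, for every $P(\bar a)\in\Ins(\A)$, there is an $n$ with $\A\models\delta^P_n(\bar a)$.
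\end{lem}

\begin{proof}
Put $I=\Ins(\A)$. Fix $P(\bar a)$ and an assignment to $\bar y$. The copies whose side conditions hold give a finite set $F\subseteq\Pi^{\A}$.

Suppose that $\mu_K$ holds, and let $J$ be the set of ground atoms denoted by members of $K$. The first group of conjuncts gives $J\subseteq I\setminus\{P(\bar a)\}$. The second ensures that an occurrence denotes a member of $J$ only if it lies in $K$. The third then says that $J$ is a model of $F$. Conversely, if $J\subseteq I\setminus\{P(\bar a)\}$ is a model of $F$, then $\mu_K$ holds for the set $K$ of occurrences that denote members of $J$.

So $\delta^P_n(\bar a)$ holds iff some subset of $\Pi^{\A}$, arising from at most $n$ instances of each rule, has no model contained in $I\setminus\{P(\bar a)\}$. (Spare copies can be assigned arbitrarily, since they only enlarge $F$.) This gives the first assertion. By propositional compactness, some $\delta^P_n(\bar a)$ holds iff $\Pi^{\A}$ has no model contained in $I\setminus\{P(\bar a)\}$. Finally, $I$ is a model of $\Pi^{\A}$ iff $\A\models\widehat\Pi$. Now apply Proposition~\ref{prop:reduct}.
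\end{proof}

\begin{lem}\label{lem:omega}
\begin{enumerate}
\item Every infinite $\upsilon$-structure expands to a standard model of $\Omega_\upsilon$.
\item Let machine $d$ compute $i\mapsto\code{\delta_i}$. In every model of $\Omega_\upsilon$, $\Holds(d,\num i,s)$ is true iff $\delta_i$ is true under the assignment represented by $s$.
\item The $\upsilon$-reduct of a nonstandard model of $\Omega_\upsilon$ is recursively saturated.
\end{enumerate}
\end{lem}

\begin{proof}
(1) As $A$ is infinite, we may identify it with the set of terms built by $\langle\cdot,\cdot\rangle$ from $|A|$ generators, one of which is $0$. Let $N$ be the set of numerals in their natural order. There are exactly $|A|$ functions $A\to A$ that take the value $0$ at all but finitely many points. Index them bijectively by $A$, and let $\get$ and $\set$ be evaluation and update. This gives (A1) and (A2).

A term matches at most one left-hand side in (A3), in at most one way, and the right-hand side applies $\Sat$ only to proper subterms. So (A3) defines $\Sat$ by recursion if we declare it false on all other terms. Interpret the predicates of $U$ by its least Herbrand model. Since all variables are guarded, (A4) holds. Each $S_{d,s}$ is a nonempty initial segment of the numerals, which gives (A5).

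(2) By (A1), distinct numerals have distinct values. By (A2), $\set(s,\num i,a)$ then represents the assignment of $s$ with $v_i$ changed to $a$. Induction on $\delta$, using (A3), shows that $\Sat(\code\delta,s)$ holds iff $\delta$ is true under the assignment of $s$. The atom $\Out(d,\num i,\code{\delta_i})$ is a logical consequence of $U$, and (A4) excludes any other value in its last place.

(3) Let $\{\delta_i(v_0,\bar a)\mid i\ge0\}$ be a computable type of the reduct, with the parameters in the places of $v_1,\dots,v_k$. Let $d$ compute $i\mapsto\code{\delta_i}$, and put $s=[\bar a]$. By (A1), the predecessors of $\num n$ are the smaller numerals, and an element of $N$ that is not a numeral lies above all numerals. By (2) and finite satisfiability, $S_{d,s}$ contains every numeral. In either case of (A5), it therefore contains some $j$ that is not a numeral. A witness $a$ for $j$ satisfies $\Holds(d,\num i,\set(s,0,a))$ for all $i$. By (2), it satisfies the whole type.
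\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tran}]
By Lemma~\ref{lem:just} and Lemma~\ref{lem:omega}(2), a standard model of $\Omega_\upsilon$ satisfies $\COMP_\upsilon(\Pi)$ iff its $\upsilon$-reduct is a stable model of $\Pi$. The first assertion now follows from Lemma~\ref{lem:omega}(1), and the second from Lemma~\ref{lem:omega}(3).
\end{proof}

\begin{rem}
The translation contains a universal machine and is not meant for implementation. Over the ordered integers, level rankings are much simpler. What it offers is uniformity: it uses nothing about the background except its vocabulary.
\end{rem}

Lemma~\ref{lem:omega} also yields a classical theorem of Kleene and of Craig and Vaught~\cite{CV58}, which we record for later use.

\begin{lem}\label{lem:cv}
For every computable sequence of $\upsilon$-sentences, the infinite models of the whole sequence are exactly the models of one $\Sigma^1_1$ sentence.
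\end{lem}

\begin{proof}
If $d$ computes the sequence, take $\exists\pi\,(\Omega_\upsilon\wedge\forall i\,(N(i)\rightarrow\Holds(d,i,0)))$ and use Lemma~\ref{lem:omega}(1) and (2).
\end{proof}

We can now characterize the classes that admit completion. Say that a first-order sentence $\chi$, possibly with symbols outside $\sigma$, \emph{prevents saturation} over $\C$ if every member of $\C$ has an expansion satisfying $\chi$, but no member has a recursively saturated one.

\begin{thm}\label{thm:criterion}
For every class $\C$ of infinite backgrounds, the following are equivalent.
\begin{enumerate}
\item $\C$ admits completion.
\item $\NLP\le_{\C}\Sigma^1_1$.
\item $\Reach$ is definable in $\Sigma^1_1$ over $\C$.
\item Some sentence prevents saturation over $\C$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3).

``(3)$\Longrightarrow$(4)'': Let $\exists\tau\varphi$ define $\Reach$ over $\C$. Take a new constant $c$, unary function $f$, unary predicate $X$ and variable $y$. Obtain $\varphi'(y)$ from $\varphi$ by replacing $E$ with the graph of $f$, $s$ with $c$ and $t$ with $y$, and by giving each symbol of $\tau$ the additional argument $y$. Let $\chi$ say that $f$ is injective and misses $c$, that $X$ contains $c$ and is closed under $f$, and that $\varphi'(y)$ holds for all $y\in X$.

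Every member of $\C$ expands to a model of $\chi$: choose $f$ and $c$, put $X=\{f^n(c)\mid n\ge0\}$, and choose witnesses for $\tau$ separately for each $y\in X$. Conversely, in any model of $\chi$ over $\C$, the set $X$ consists exactly of the distinct elements $f^n(c)$. The formulas $X(y)\wedge y\ne f^n(c)$ then form a computable type that no element satisfies.

``(4)$\Longrightarrow$(1)'': Let $\chi$ prevent saturation, and let $\rho$ be the set of its symbols outside $\sigma$. Given $\exists\tau\SM(\Pi)$, rename $\rho$ apart from it and put $\upsilon=\sigma\cup\rho\cup\upsilon(\Pi)$. No $\upsilon$-structure over $\C$ that satisfies $\chi$ is recursively saturated, since otherwise its reduct to $\sigma\cup\rho$ would be. By Theorem~\ref{thm:tran}, $\exists\tau\SM(\Pi)$ is equivalent over $\C$ to
\begin{equation}\label{eqn:tran}
\exists\tau\,\exists\rho\,\exists\pi\,(\chi\wedge\COMP_\upsilon(\Pi)).
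\end{equation}
This is a $\Sigma^1_1$ sentence.
\end{proof}

Suppose that a background does not admit completion. One might hope that auxiliary symbols still handle some restricted forms of recursion over it. The next theorem rules this out. Define the first-order sentence
\[
\SM_n(\Pi)\;=\;\widehat\Pi\wedge\bigwedge_P\forall\bar x\,(P(\bar x)\rightarrow\delta^P_n(\bar x)).
\]

\begin{thm}\label{thm:dichotomy}
Let $\M$ be an infinite background that does not admit completion. For every disjunctive program $\Pi$, the following are equivalent.
\begin{enumerate}
\item $\SM(\Pi)$ is definable in $\Sigma^1_1$ over $\M$.
\item $\SM(\Pi)$ is first-order definable over $\M$, without auxiliary symbols.
\item $\SM(\Pi)$ is equivalent over $\M$ to $\SM_n(\Pi)$ for some $n$.
\end{enumerate}
\end{thm}

In other words, if auxiliary symbols are needed and sufficient for one program over $\M$, then they suffice for all programs. The proof uses a compactness property of the expansions of $\M$.

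\begin{lem}\label{lem:compact}
Let $\M$ be an infinite background that does not admit completion. Let $\delta_0,\delta_1,\dots$ be a computable sequence of sentences in a vocabulary $\upsilon\supseteq\sigma$. If each finite part of it holds in an expansion of $\M$, then so does the whole sequence.
\end{lem}

\begin{proof}
Give every symbol of $\upsilon\setminus\sigma$ a new variable $y$ as an additional argument, and let $\delta'_i(y)$ be the formula that results from $\delta_i$. An expansion of $\M$ to the new vocabulary is a family of $\upsilon$-expansions indexed by $M$. Since $M$ is infinite, one such family satisfies all the sentences
\[
\exists y\,(\delta'_0(y)\wedge\cdots\wedge\delta'_n(y)),\qquad n\ge0 .
\]
Lemma~\ref{lem:cv} expresses them by one sentence $\exists\pi\chi$, and $\chi$ holds in an expansion of $\M$. By Theorem~\ref{thm:criterion}, $\chi$ does not prevent saturation, so it holds in a recursively saturated expansion. There the formulas $\delta'_i(y)$ form a computable type, which some element $b$ satisfies. The member of the family with index $b$ is the required expansion.
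\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Only the step from (1) to (3) needs proof. Let $\exists\tau\varphi$ define $\SM(\Pi)$ over $\M$, and suppose that (3) fails. By Lemma~\ref{lem:just}, each $\SM_n(\Pi)$ implies $\SM(\Pi)$. So for each $n$, some stable model over $\M$ has a true atom $P(\bar a)$ for which $\delta^P_n(\bar a)$ is false. There are finitely many intensional predicates and $\delta^P_n$ implies $\delta^P_{n+1}$, so one $P$ serves for all $n$. With new constants $\bar c$, every finite part of
\[
\{\varphi,\ P(\bar c)\}\cup\{\neg\delta^P_n(\bar c)\mid n\ge0\}
\]
therefore holds in an expansion of $\M$. By Lemma~\ref{lem:compact}, the whole set does. That expansion is stable by the choice of $\varphi$, and is not stable by Lemma~\ref{lem:just}, a contradiction.
\end{proof}

The other separation for infinite structures in~\cite{ZZ14}, that of $\Sigma^1_2$ from $\DLP$, survives over every background. This follows by the usual diagonal argument.

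\begin{prop}\label{prop:pi11}
$\Pi^1_1\not\le_{\M}\DLP$ for every infinite background $\M$.
\end{prop}

\begin{proof}
Let $\M'$ expand $\M$ by $0$, $\langle\cdot,\cdot\rangle$ and $N$ as in the proof of Lemma~\ref{lem:omega}(1). No element satisfies the type $\{N(y)\wedge y\ne\num n\mid n\ge0\}$, so $\M'$ admits completion by Theorem~\ref{thm:criterion}. It thus suffices to show that $\Pi^1_1\not\le_{\M'}\Sigma^1_1$.

Over $\M'$, pairing and numerals encode any finite set of auxiliary symbols by one unary predicate $X$. Let $c$ be a new constant, and list effectively all first-order sentences $\varphi_n$ in the vocabulary of $\M'$ with $X$ and $c$. Apply Lemma~\ref{lem:cv}, with fresh auxiliary symbols, to the sentences $c=\num n\rightarrow\varphi_n$, and then quantify $X$ existentially. The resulting $\Sigma^1_1$ sentence $D$ agrees with $\exists X\varphi_n$ when $c=\num n$. Hence $\neg D$ is equivalent over $\M'$ to no $\exists X\varphi_n$.
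\end{proof}

\section{Countable Structures}

For countable backgrounds, the sentence $\chi$ of Theorem~\ref{thm:criterion} is never needed. The criterion becomes a property of the individual members of the class.

\begin{thm}\label{thm:countable}
A class $\C$ of countably infinite backgrounds admits completion iff none of its members is recursively saturated. In that case every sentence $\exists\tau\SM(\Pi)$ is equivalent over $\C$ to $\exists\tau\exists\pi\,\COMP_{\sigma\cup\upsilon(\Pi)}(\Pi)$.
\end{thm}

For the negative direction, we carry out the compactness argument of~\cite{ALZZ12,ZZ14} without leaving the background.

\begin{lem}\label{lem:expandable}
If $\M$ is infinite and expandable, then $\Reach$ is not definable in $\Sigma^1_1$ over $\M$.
\end{lem}

\begin{proof}
Suppose that $\exists\tau\varphi$ defines it. Let $T$ consist of $\varphi$ and, for every $n$, the sentence saying that no $E$-path of length $n$ leads from $s$ to $t$. A finite part of $T$ holds in an expansion of $\M$ in which $E$ is one long path from $s$ to $t$. Hence $T$ is consistent with $\Th(\M)$, and so it holds in an expansion of $\M$. This expansion satisfies $\varphi$ but not $\Reach$.
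\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
A recursively saturated member is expandable by Proposition~\ref{prop:resplendent}, and Lemma~\ref{lem:expandable} applies to it. If there is no such member, then $\top$ prevents saturation, and~(\ref{eqn:tran}) is the stated translation.
\end{proof}

\begin{exm}\label{exm:yes}
The following backgrounds are not recursively saturated. Countable or not, they and all their expansions admit completion, with $\chi=\top$.
\begin{itemize}
\item Any infinite structure generated by a finite tuple $\bar a$. No element satisfies $y\ne t(\bar a)$ for all terms $t$. This covers infinite Herbrand universes, strings over a finite alphabet, $(\mathbb{Z},+)$ and all infinite finitely generated groups.
\item $(\mathbb{Q},+,<)$ and $(\mathbb{R},+,<)$. No element exceeds all the sums $1+\cdots+1$.
\item The field of algebraic numbers. No element satisfies $p(y)\ne0$ for all nonzero integer polynomials $p$. This field defines no infinite linear order in which levels could be ranked.
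\end{itemize}
\end{exm}

\begin{exm}\label{exm:no}
Suppose that $\M$ is infinite and is, up to isomorphism, the only model of $\Th(\M)$ of its cardinality. By the L\"owenheim--Skolem theorems it is expandable, so it does not admit completion. This covers $(\mathbb{Q},<)$, the countable random graph, all infinite pure sets and the complex field.
\end{exm}

\section{Uncountable Structures}

An uncountable background can be recursively saturated and still admit completion. So the sentence $\chi$ cannot be dropped from Theorem~\ref{thm:criterion}.

\begin{exm}\label{exm:reals}
By quantifier elimination, $(\mathbb{R},<)$ is recursively saturated. Let $\chi$ say that every point has a nearest element of $Z$ strictly below it and a nearest one strictly above it. The integers satisfy this. Any such $Z\subseteq\mathbb{R}$ has no accumulation point, so it meets every bounded interval in a finite set. The formulas ``at least $n$ elements of $Z$ lie between $0$ and $y$'' thus form a computable type that no element satisfies. Hence $(\mathbb{R},<)$ admits completion.
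\end{exm}

In general, the existence of such a sentence is a question of set theory, even for a familiar background. Let $\B=\mathcal{P}(\mathbb{N})/\mathrm{fin}$ be the Boolean algebra of sets of natural numbers modulo finite differences. We write CH for the continuum hypothesis, $\mathrm{MA}_{\aleph_1}$ for Martin's axiom at $\aleph_1$, and OCA for Todorcevic's open coloring axiom. Both CH and $\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$ are consistent relative to ZFC; for the latter see~\cite[Chapter 8]{Todo89}.

\begin{thm}\label{thm:indep}
Under $\mathrm{CH}$, $\B$ does not admit completion. Under $\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$, it does. Hence, if $\mathrm{ZFC}$ is consistent, it does not decide whether $\DLP\le_{\B}\Sigma^1_1$.
\end{thm}

We use two known facts about gaps in $\B$. Two elements are \emph{disjoint} if their meet is $0$.

\begin{prop}[\cite{AT11}]\label{prop:triple}
Assume $\mathrm{MA}_{\aleph_1}$. Let $X,Y,Z$ be subsets of $\B$ of size at most $\aleph_1$, such that elements from different sets are disjoint. Then they have upper bounds $x,y,z$, respectively, with $x\wedge y\wedge z=0$.
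\end{prop}

\begin{prop}[{\cite[Chapter 8]{Todo89}}]\label{prop:oca}
Assume $\mathrm{OCA}$, and let $\lambda\ge\aleph_2$ be regular. Let $(u_\alpha)_{\alpha<\omega_1}$ and $(v_\beta)_{\beta<\lambda}$ be strictly increasing chains in $\B$, with every $u_\alpha$ disjoint from every $v_\beta$. Then some element lies above all $u_\alpha$ and is disjoint from all $v_\beta$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
Assume CH. The algebra $\B$ is $\aleph_1$-saturated~\cite{JO68} and has size $\aleph_1$. A countable theory consistent with $\Th(\B)$ has, together with $\Th(\B)$, a saturated model of size $\aleph_1$. By the uniqueness of saturated models, its Boolean reduct is isomorphic to $\B$; see~\cite[Section 5.1]{CK90}. So $\B$ is expandable, and Lemma~\ref{lem:expandable} applies.

Now assume $\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$. Take new symbols $N$, $\prec$, $o$ and a function $r$ of arity four. We regard $r$ as a function on the nonempty rectangles $R=[a,a']\times[b,b']$ of $N\times N$. Let $\chi$ say the following.
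\begin{enumerate}
\item[(i)] $\prec$ is a linear order on $N$ with least element $o$. Every element has an immediate successor, and every element except $o$ has an immediate predecessor.
\item[(ii)] Each $r(R)$ is nonzero, $R\subseteq R'$ implies $r(R)\le r(R')$, and disjoint rectangles have disjoint values.
\item[(iii)] For all $x$ and all $e\in N$, the set $\{a\preceq e\mid r([o,a]^2)\le x\}$ is empty or has a greatest element, and the set $\{b\preceq e\mid r([b,e]^2)\le x\}$ is empty or has a least element.
\end{enumerate}
To satisfy $\chi$, give $N$ the order type $\omega$, partition $\mathbb{N}$ into infinite sets indexed by $N\times N$, and let $r(R)$ be the class of the union of the sets indexed by $R$.

We show that $\chi$ prevents saturation. Otherwise some expansion of $\B$ satisfies $\chi$ and has an element $e\in N$ with infinitely many predecessors. For $a,b\preceq e$, put
\[
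u(a)=r([o,a]^2),\qquad v(b)=r([b,e]^2),\qquad w(a,b)=r([o,a]\times[b,e]).
\]
A \emph{cut} is a partition $(I,J)$ of $[o,e]$ in which $I$ is a nonempty initial segment without a greatest element. Then $e\in J$, and by (i) $J$ has no least element. By (iii), every cut has the following two properties.
\begin{enumerate}
\item[(a)] If $u(a)\le x$ for all $a\in I$, then $u(b)\le x$ for some $b\in J$.
\item[(b)] If $v(b)\le y$ for all $b\in J$, then $v(a)\le y$ for some $a\in I$.
\end{enumerate}

\noindent\emph{Claim.} In every cut, the cofinality of $I$ or the coinitiality of $J$ is at least $\aleph_2$.
\smallskip

Suppose not, and take a cofinal $I'\subseteq I$ and a coinitial $J'\subseteq J$ of size at most $\aleph_1$. Consider the three sets of values $u(a)$, $v(b)$ and $w(a,b)$, for $a\in I'$ and $b\in J'$. Their rectangles lie in the disjoint regions $I\times I$, $J\times J$ and $I\times J$. Proposition~\ref{prop:triple} gives upper bounds $x,y,z$ with $x\wedge y\wedge z=0$. By monotonicity, these bound the corresponding values for all $a\in I$ and $b\in J$. By (a) and (b), choose $b\in J$ with $u(b)\le x$ and $a\in I$ with $v(a)\le y$. The point $(a,b)$ lies in each of the rectangles $[o,b]^2$, $[a,e]^2$ and $[o,a]\times[b,e]$. Thus $r(\{(a,b)\})\le x\wedge y\wedge z=0$, contrary to (ii). This proves the claim.

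\smallskip
The elements of $[o,e]$ at finite distance from $e$ form a countable set, which is the upper part of a cut. By the claim, the lower part has cofinality at least $\aleph_2$, so it contains a strictly increasing sequence $(a_\alpha)_{\alpha<\omega_1}$. Let $(I,J)$ be the cut in which this sequence is cofinal in $I$. By the claim again, $J$ has a strictly decreasing coinitial sequence $(b_\beta)_{\beta<\lambda}$ with $\lambda\ge\aleph_2$ regular.

By (ii), the chains $u(a_\alpha)$ and $v(b_\beta)$ satisfy the hypotheses of Proposition~\ref{prop:oca}. So some $x$ lies above $u(a)$ for all $a\in I$ and is disjoint from $v(b)$ for all $b\in J$. By (a), $u(b)\le x$ for some $b\in J$. Then $r(\{(b,b)\})\le u(b)\wedge v(b)=0$, again contrary to (ii). Hence $\chi$ prevents saturation, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\section{Arbitrary Structures}

We now allow a class to contain both finite and infinite backgrounds. Let $\mathsf{FIN}$ be the class of all finite ones. It is known that $\NLP\le_{\mathsf{FIN}}\Sigma^1_1$~\cite{ALZZ12,ZZ14}. Together with Theorem~\ref{thm:countable}, this suggests that normal programs can be translated over any class of countable backgrounds with no infinite recursively saturated member.

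Zhang and Zhang merge their finite and infinite translations into normal programs by letting the program test for finiteness. A classical sentence can do the same when the infinite backgrounds satisfy a sentence that has no finite model, as ordered fields do. We show that in general merging fails, under the following hypothesis.

\begin{quote}
(H) There is an $\varepsilon>0$ such that, for all sufficiently large $m$, every nondeterministic circuit that accepts exactly the unsatisfiable 3-CNF formulas in $m$ variables has size at least $2^{\varepsilon m}$.
\end{quote}

Here a formula is given by one input bit for each possible clause. A nondeterministic circuit has additional inputs for guesses, and its size counts inputs and gates of fan-in at most two. Hypothesis (H) is unproved. It is a nonuniform, almost-everywhere form of the nondeterministic exponential time hypothesis; compare~\cite{CGIMPS16}.

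\begin{thm}\label{thm:merge}
Assume \textup{(H)}, and let $\sigma$ consist of two binary predicates and one ternary predicate. There is a countably infinite background $\M$ that admits completion, but for which $\NLP\not\le_{\mathsf{FIN}\cup\{\M\}}\Sigma^1_1$.
\end{thm}

The hypothesis is used only through the next lemma, whose proof is the usual reduction from satisfiability to dominating set~\cite{PW10}.

\begin{lem}\label{lem:hard}
Assume \textup{(H)}. From an integer $c\ge1$ one can compute a first-order sentence $\theta$ about digraphs such that, for all sufficiently large $n$, no nondeterministic circuit of size at most $n^c$ accepts exactly the models of $\theta$ on $\{0,\dots,n-1\}$.
\end{lem}

\begin{proof}
We may take $\varepsilon$ rational. Let $k=\lceil2(c+1)/\varepsilon\rceil$, and let $\theta$ be
\[
\neg\exists x_1\cdots\exists x_k\forall y\,(E(x_1,y)\vee\cdots\vee E(x_k,y)).
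\]
Put $m=\lfloor(k/2)\log_2n\rfloor$, and divide the $m$ variables of a 3-CNF formula evenly into $k$ blocks. Take a vertex for each block, for each assignment to a block, and for each possible clause. These are $O(\sqrt n)$ vertices; add dummy vertices to reach $n$.

Edges leave only assignment vertices. An assignment has an edge to every vertex, except to the vertices of the other blocks and to the clauses of the formula in which it makes no literal true. Any $k$ vertices that have edges to everything consist of one assignment for each block. So $\theta$ holds iff the formula is unsatisfiable.

Each entry of the adjacency matrix is a constant or a negated input bit. A circuit of size $n^c$ for $\theta$ would therefore give one of size $n^c+O(m^3)$ for unsatisfiability. Since $2^{\varepsilon m}\ge2^{-\varepsilon}n^{c+1}$, this contradicts (H) for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:merge}]
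Finiteness is definable in $\NLP$. Indeed, the rules
\[
P(s),\qquad P(x)\rightarrow P(f(x)),\qquad\neg P(x)\rightarrow\bot,\qquad f(t)\ne s\rightarrow\bot
\]
have a stable model on a domain iff the domain is a single finite cycle of some $f$. By Theorem~\ref{thm:countable}, it thus suffices to find a countably infinite $\M$ that is not recursively saturated and satisfies every $\Sigma^1_1$ sentence of $\sigma$ that is true in all finite backgrounds.

Write $\sigma=\{<,\Bit,G\}$. List effectively all $\Sigma^1_1$ sentences of $\sigma$, up to equivalence, as $\exists\tau_i\psi_i$, where the $\tau_i$ are pairwise disjoint sets of predicates. Let $V$ be the set of those $i$ for which $\exists\tau_i\psi_i$ is true in all finite backgrounds. Let $L$ be the infinite vocabulary $\sigma\cup\bigcup_i\tau_i$.

Call an $L$-structure on $\{0,\dots,n-1\}$ \emph{good} if $<$ is the natural order, $\Bit(x,j)$ says that bit $j$ of $x$ is $1$, and $\psi_i$ holds for all $i\in V$. The relation $G$ is arbitrary, and we view it as a list of digraphs $G_j=\{(x,y)\mid G(j,x,y)\}$. Since the $\tau_i$ are disjoint, witnesses for some of the sentences $\psi_i$ with $i\in V$ can always be supplemented by witnesses for the others. Each fixed number $j$ is definable from $<$, and we use it in formulas as if it were a constant.

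List effectively all $L$-formulas $\xi_j(x)$ with one free variable, and put
\[
\beta_j=\exists x\,(\xi_j(x)\wedge\Bit(x,j)).
\]
We define sentences $\theta_0,\theta_1,\dots$ about digraphs by recursion. Write $\theta_l[G_l]$ for the $\sigma$-sentence saying that $G_l$ satisfies $\theta_l$. Given $\theta_0,\dots,\theta_{j-1}$, put
\[
\Delta_j=\bigwedge_{l<j}(\beta_l\leftrightarrow\neg\theta_l[G_l]).
\]
Let $I_j$ be the finite set of those $i$ for which a symbol of $\tau_i$ occurs in $\beta_0,\dots,\beta_j$. From the arities and the numbers of variables, compute an integer $c_j$ with the following property. For all large $n$ and every $W\subseteq I_j$, the sentence
\begin{equation}\label{eqn:test}
\Delta_j\wedge\beta_j\wedge\bigwedge_{i\in W}\psi_i
\end{equation}
can be evaluated on $n$-element structures by a circuit of size at most $n^{c_j}$. Let $\theta_j$ be the sentence of Lemma~\ref{lem:hard} for $c_j$. The recursion does not refer to $V$, so the sequence $(\theta_j)$ is computable.

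\smallskip
\noindent\emph{Claim.} For each $j$ and all sufficiently large $n$, every choice of $G_j,\dots,G_{n-1}$ occurs in a good structure of size $n$ that satisfies $\Delta_j$.
\smallskip

For $j=0$ this is the definition of $V$. Assume it for $j$, let $n$ be large, and suppose that it fails for $j+1$ with the choice $G_{j+1},\dots,G_{n-1}$. Then every good structure that has these digraphs and satisfies $\Delta_j$ also satisfies
\begin{equation}\label{eqn:agree}
\beta_j\leftrightarrow\theta_j[G_j].
\end{equation}
Consider the following nondeterministic circuit. Its input is $G_j$. The relations $<$ and $\Bit$ and the chosen digraphs are built in. It guesses $G_0,\dots,G_{j-1}$ and the predicates of $\tau_i$ for $i\in I_j$, and evaluates~(\ref{eqn:test}) with $W=I_j\cap V$.

If the circuit accepts, its guesses extend to a good structure, so $G_j\models\theta_j$ by~(\ref{eqn:agree}). Conversely, let $G_j\models\theta_j$. The induction hypothesis provides a good structure with the digraphs $G_j,\dots,G_{n-1}$ that satisfies $\Delta_j$. It satisfies $\beta_j$ by~(\ref{eqn:agree}), so the circuit accepts. We have obtained a circuit of size at most $n^{c_j}$ for $\theta_j$, contrary to the choice of $\theta_j$. This proves the claim.

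\smallskip
Let $\Gamma$ be the set of $L$-sentences that hold in all sufficiently large good structures. By the claim and compactness, $\Gamma\cup\{\Delta_j\mid j\ge0\}$ has a model $\mathfrak{K}$. In $\mathfrak{K}$, every nonempty set definable with parameters has a least element. By the Tarski--Vaught test, the elements definable without parameters therefore form an elementary substructure $\mathfrak{K}_0$. It is countably infinite. Let $\M$ be its $\sigma$-reduct. Since $\psi_i\in\Gamma$ for all $i\in V$, $\M$ satisfies every $\Sigma^1_1$ sentence of $\sigma$ that is true in all finite backgrounds.

It remains to consider the computable set of $\sigma$-formulas
\[
\{\Bit(y,j)\leftrightarrow\theta_j[G_j]\mid j\ge0\}.
\]
Each finite part is satisfied by an element in every large good structure, and hence in $\M$. So the set is a computable type of $\M$. But any $a\in M$ is the only solution of some $\xi_j$ in $\mathfrak{K}_0$. For this $j$, $\Bit(a,j)$ is equivalent to $\beta_j$, and hence by $\Delta_{j+1}$ to $\neg\theta_j[G_j]$. No element satisfies the type, so $\M$ is not recursively saturated.
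\end{proof}

\section{Conclusion and Related Work}

Over infinite structures, $\NLP$ and $\DLP$ have the same expressiveness and lie within $\Sigma^1_2$~\cite{ZZ14}. With Proposition~\ref{prop:pi11}, this leaves two possible hierarchies over a nonempty class of infinite backgrounds. Theorem~\ref{thm:criterion} decides between them, and for countable backgrounds the decision depends only on recursive saturation. Table~\ref{tab:summary} collects the examples. We do not know whether Theorem~\ref{thm:merge} can be proved without a complexity hypothesis.

\begin{table}[h]
\centering
\begin{tabular}{p{0.44\linewidth}|p{0.44\linewidth}}
$\Sigma^1_1\simeq\NLP\simeq\DLP<\Sigma^1_2$ & $\Sigma^1_1<\NLP\simeq\DLP<\Sigma^1_2$\\ \hline
not recursively saturated & countable and recursively saturated\\
Herbrand universes, $(\mathbb{Z},+)$ & pure sets, the random graph\\
$(\mathbb{R},<)$, $(\mathbb{Q},+,<)$ & $(\mathbb{Q},<)$\\
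the field of algebraic numbers & the complex field\\
$\mathcal{P}(\mathbb{N})/\mathrm{fin}$ under $\mathrm{OCA}+\mathrm{MA}_{\aleph_1}$ & $\mathcal{P}(\mathbb{N})/\mathrm{fin}$ under CH
\end{tabular}
\caption{Expressiveness over infinite backgrounds}\label{tab:summary}
\end{table}

In logic programming, the closest results are the separations of $\NLP$ from $\Sigma^1_1$ over arbitrary structures~\cite{ALZZ12} and over infinite structures~\cite{ZZ14}, and the results for Herbrand universes in~\cite{Schl95,EG97}. Theorem~\ref{thm:countable} locates the boundary between them. Lemma~\ref{lem:just} is in the spirit of the progression semantics of~\cite{ZZ13}. That paper relates first-order expressibility to boundedness, and Theorem~\ref{thm:dichotomy} is a counterpart with auxiliary symbols and a fixed background. First-order loop formulas~\cite{LM11} give translations for restricted classes of programs.

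The model-theoretic tools behind Theorems~\ref{thm:tran}--\ref{thm:countable} are classical. Auxiliary truth predicates go back to Kleene and to Craig and Vaught~\cite{CV58}. Lemma~\ref{lem:omega}(3) adapts the overspill argument by which a nonstandard inductive satisfaction class makes a model of arithmetic recursively saturated~\cite[Chapter 15]{Kaye91}. The conclusion of Lemma~\ref{lem:compact} is an effective form of the compact expandability of Casanovas~\cite{Casa95}.

The nearest precedent for Theorem~\ref{thm:countable} is in admissible set theory~\cite[Chapter IV]{Barw75}. The $\Delta^1_1$ relations on a countable structure are those in the least admissible set above it, and this set contains $\omega$ exactly when the structure is not recursively saturated. Those theorems concern relations on one structure, defined with parameters. A translation of programs has to work for all interpretations of the input and output symbols. The one given here also works for all suitable backgrounds at once, without parameters and in every infinite cardinality.

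Theorem~\ref{thm:indep} is related to work of Farah and Shelah~\cite{FS22}, who show that reduced products such as $\mathcal{P}(\mathbb{N})/\mathrm{fin}$ can consistently fail to be isomorphic to ultraproducts. The claim in the proof of Theorem~\ref{thm:merge} follows the pattern of Kadin's easy/hard argument~\cite{Kadin88} and of its relatives in bounded arithmetic~\cite{KPT91}.

\end{document}
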